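# An optimality equation for the MAC feedback capacity and exact capacity regions for two families of channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anastasopoulos and Pradhan expressed the feedback capacity of the two-user discrete memoryless multiple access channel (DM-MAC) as the average reward of a controlled belief process. We prove that, when the alphabets of the beliefs may grow, the Bellman equation of this problem has a solution for every DM-MAC. Its gain is the weighted capacity, and additive potentials give a complete family of converses.

We then evaluate the reward in new cases. Near a nondegenerate channel whose cut-set bound is maximized by independent full-support inputs, the gain from feedback in an unequally weighted sum rate is asymptotically the single-letter gain from cribbing. With a phase symmetry and an entropy condition in addition, the capacity region near such a channel is exactly the cut-set region. The cut-set region is also the capacity region of a MAC in parallel with a modulo-additive channel, under a degradedness condition. Both families contain channels for which the Cover–Leung region is strictly smaller.

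## I. Introduction

Communication over a multiple access channel (MAC) with noiseless feedback is a problem of decentralized sequential active hypothesis testing (DSAHT). Two transmitters, each knowing one part of a hypothesis, choose the experiments from which a receiver must identify all of it. Anastasopoulos and Pradhan [1] showed that the receiver's belief on the messages is a sufficient state for this problem. They also rewrote Kramer's multi-letter capacity expression [2] as the average reward of a process made of this belief and two private beliefs. Vasal [3] removed the private beliefs and stated a Bellman equation. On fixed message sets, however, the total reward is bounded, so its long-run average is zero. Neither paper proves that there is a solution whose gain is the capacity, or evaluates the capacity of a new channel.

Few capacity regions are known. The Cover–Leung region [4] is optimal when one encoder can recover the other's input [5]; see also [6]. It is not optimal in general [7]–[10]. Ozarow [7] showed that the Gaussian MAC attains the cut-set bound. To our knowledge, no published finite-alphabet MAC has a feedback capacity region that is known and is larger than the Cover–Leung region.

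In the first part of this paper we let the beliefs live on arbitrary finite alphabets. For every DM-MAC, the Bellman equation then has a solution with the correct gain, and the capacity has a dual expression through additive potentials (Theorem 1).

In the second part we evaluate the gain. The main tool is that, under a rank condition, feedback lets one encoder imitate *exactly* any sufficiently weak dependence on the other's past inputs, over a fixed horizon. For such weakly dependent inputs this achieves the outer bound of Tandon and Ulukus [11], up to an arbitrarily small loss in one of its three constraints (Theorem 2). We obtain three capacity results.

1. Near a nondegenerate channel with independent full-support optimal inputs, feedback obtains asymptotically all of the gain of cribbing, for fixed unequal positive weights (Theorem 3).
2. Near such a channel, every phase-symmetric channel attains the whole cut-set region, provided the same inputs are optimal for all weights and the phases have enough entropy (Theorem 4).
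3. With a modulo-additive side channel, a degradedness condition replaces the nearness assumption and gives the cut-set region, in closed form for the binary adder (Theorem 5).

We do not obtain a single-letter formula for all channels. Theorem 1 is an existence result, and the neighborhoods in Theorems 2–4 are not explicit.

We use the notation of [1]. Thus $X^i_{1:t}=(X^i_1,\dots,X^i_t)$, and $\mathcal P(\mathcal X)$ is the set of laws on $\mathcal X$. Logarithms are in base two, $h$ is the binary entropy function and $\|\cdot\|$ is the maximum norm.

## II. Channel Model

The channel $Q(z|x^1,x^2)$ is memoryless, with finite alphabets $\mathcal X^1,\mathcal X^2,\mathcal Z$ of size at least two. Encoder $i$ has a uniform message $W^i$, independent of the other message, and sends $X^i_t=f^i_t(W^i,Z_{1:t-1})$. The receiver estimates both messages from $Z_{1:n}$. The capacity region $\mathcal C_{FB}$ is the closure of the set of rate pairs at which the least average error probability tends to zero.

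Let $Q_z$ be the matrix with entry $Q(z|x^1,x^2)$ in row $x^1$ and column $x^2$. We say that $Q$ has *full rank* if every $Q_z$ has full column rank. We call $Q$ *nondegenerate* if:

- all its entries are positive;
- every $Q_z$ is square and invertible;
- the laws $Q(\cdot|x^1,x^2)$ are linearly independent.

If both inputs have $m$ letters and $|\mathcal Z|\ge m^2$, the nondegenerate channels form an open dense set. Neither condition is assumed in Sections III and IV-E.

## III. A dynamic program for the feedback capacity

A *belief* is a law $\pi\in\mathcal P(\mathcal W^1\times\mathcal W^2)$, where $\mathcal W^1,\mathcal W^2$ are any finite sets. We identify beliefs that differ by relabeling these sets. We write $o$ for the one-point belief, and $\pi\otimes\tilde\pi$ for the law of $((W^1,\tilde W^1),(W^2,\tilde W^2))$ when the two pairs are independent.

An *action* $q$ is a pair of kernels $q^i(x^i|w^i)$. Fix $\underline\lambda\in\mathbb R^3_+$. Under the law $\pi q^1q^2Q$, the reward is
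$$
i(\pi,q)=\lambda_1I(X^1;Z|W^2,X^2)+\lambda_2I(X^2;Z|W^1,X^1)+\lambda_3I(X^1,X^2;Z).
$$
The next belief $F(\pi,q,z)$ is the law of $((W^1,X^1),(W^2,X^2))$ given $Z=z$.

A *policy* $\mathbf q$ is therefore a sequence of kernels $q^i_t(x^i_t|w^i,x^i_{1:t-1},z_{1:t-1})$. Let $J_n(\pi,\mathbf q)$ be its expected total reward in $n$ steps. Then $J_n(o,\mathbf q)$ is Kramer's weighted sum of directed informations. Put
$$
C(\underline\lambda)=\sup_{n,\mathbf q}\frac1nJ_n(o,\mathbf q).
$$

**Fact 1** ([2], in the form stated in [12]). *$\mathcal C_{FB}$ is the set of $(R_1,R_2)\ge0$ such that $\lambda_1R_1+\lambda_2R_2+\lambda_3(R_1+R_2)\le C(\underline\lambda)$ for all $\underline\lambda\in\mathbb R_+^3$.*

The value of an initial belief is controlled by
$$
\Phi(\pi)=\lambda_1H(W^1|W^2)+\lambda_2H(W^2|W^1)+\lambda_3H(W^1,W^2).
$$

**Lemma 1.** *For $0<\gamma<1$ let $V_\gamma(\pi)=\sup_{\mathbf q}(1-\gamma)\sum_{n\ge1}\gamma^{n-1}J_n(\pi,\mathbf q)$ be the discounted value. Then*
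$$
0\le V_\gamma(\pi\otimes\tilde\pi)-V_\gamma(\tilde\pi)\le\Phi(\pi).\tag{1}
$$
*The function $V_\gamma-\Phi$ is convex on each $\mathcal P(\mathcal W^1\times\mathcal W^2)$, and $(1-\gamma)V_\gamma(o)\to C(\underline\lambda)$ as $\gamma\uparrow1$.*

*Proof.* Start from $\pi\otimes\tilde\pi$ and write $D_t=(W^2,\tilde W^2,X^2_{1:t},Z_{1:t-1})$. The channel is memoryless, so
$$
I(X^1_t;Z_t|D_t)=I(X^1_t;Z_t|W^1,D_t)+I(W^1;Z_t|D_t).
$$
Given the rest of $D_t$, the input $X^2_t$ is independent of $W^1$. Hence the last terms sum to $H(W^1|W^2)-H(W^1|D_n,Z_n)$. The other two rewards split in the same way, which gives
$$
J_n(\pi\otimes\tilde\pi,\mathbf q)=\sum_w\pi(w)J_n(\tilde\pi,\mathbf q_w)+\Phi(\pi)-\Psi_n.\tag{2}
$$
Here $\mathbf q_w$ is the policy with $(W^1,W^2)$ fixed at $w$, and
$$
\begin{aligned}
\Psi_n={}&\lambda_1H(W^1|W^2,\tilde W^2,X^2_{1:n},Z_{1:n})+\lambda_2H(W^2|W^1,\tilde W^1,X^1_{1:n},Z_{1:n})\\&+\lambda_3H(W^1,W^2|Z_{1:n}).
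\end{aligned}
$$
Since $\Psi_n\ge0$, we get the upper bound in (1). Policies that ignore $(W^1,W^2)$ give the lower bound.

For fixed $\mathbf q$ the joint law is linear in $\pi$, so $\Psi_n$ is concave in $\pi$. By (2) with $\tilde\pi=o$, the function $V_\gamma-\Phi$ is a supremum of convex functions.

Finally, $J_n(o,\mathbf q)\le nC(\underline\lambda)$ gives $(1-\gamma)V_\gamma(o)\le C(\underline\lambda)$. Independent repetitions of an $n$-step policy have periodic expected rewards. So the lower limit of $(1-\gamma)V_\gamma(o)$ is at least $J_n(o,\mathbf q)/n$ for all $n$ and $\mathbf q$. ∎

Call a real function $\Gamma$ on beliefs an *additive potential* if $\Gamma\ge0$ and $\Gamma(\pi\otimes\tilde\pi)=\Gamma(\pi)+\Gamma(\tilde\pi)$.

**Theorem 1.** *For every DM-MAC and every $\underline\lambda\in\mathbb R^3_+$ there is a function $V$ with $0\le V\le\Phi$ such that, for every belief $\pi$,*
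$$
C(\underline\lambda)+V(\pi)=\max_q\big\{i(\pi,q)+\mathbb E\,V(F(\pi,q,Z))\big\}.\tag{3}
$$
*If $C(\underline\lambda)$ is replaced by a smaller constant, (3) has no finite nonnegative solution. Moreover,*
$$
C(\underline\lambda)=\min_{\Gamma}\ \sup_{\pi,q}\big\{i(\pi,q)+\mathbb E\,\Gamma(F(\pi,q,Z))-\Gamma(\pi)\big\},\tag{4}
$$
*where the minimum is over additive potentials.*

*Proof.* We use the vanishing discount method [13]. Take $\gamma_k\uparrow1$ and put $v_k=V_{\gamma_k}-V_{\gamma_k}(o)$, so that $0\le v_k\le\Phi$. Rewards are bounded, and conditioning on the first output gives
$$
(1-\gamma_k)V_{\gamma_k}(o)+v_k(\pi)=\sup_q\big\{i(\pi,q)+\gamma_k\mathbb E\,v_k(F(\pi,q,Z))\big\}.\tag{5}
$$
Take all limits along one free ultrafilter, and set $V=\lim v_k$. Fixing $q$ in (5) proves "$\ge$" in (3).

For the reverse inequality, let $q_k$ be $1/k$-optimal in (5). The actions at $\pi$ form a compact set, so $q=\lim q_k$ exists, and $i(\pi,q_k)\to i(\pi,q)$. Outputs of probability zero under $q$ contribute nothing in the limit, since $\Phi$ is bounded on each simplex.

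For any other $z$, the beliefs $\pi_k=F(\pi,q_k,z)$ converge to $\pi'=F(\pi,q,z)$. We can therefore write $\pi_k=(1-\eta_k)\pi'+\eta_k\pi_k''$, with beliefs $\pi_k''$ and $\eta_k\to0$. Since $v_k-\Phi$ is convex and nonpositive,
$$
v_k(\pi_k)-\Phi(\pi_k)\le(1-\eta_k)\big(v_k(\pi')-\Phi(\pi')\big).
$$
Hence $\lim v_k(\pi_k)\le V(\pi')$. This proves (3), with the maximum attained at $q$.

Next, suppose that a constant $J$ and a finite function $\Gamma\ge0$ satisfy $J+\Gamma(\pi)\ge i(\pi,q)+\mathbb E\,\Gamma(F(\pi,q,Z))$ for all $\pi,q$. Summing over $k$ independent repetitions of an $n$-step policy gives $kJ_n(o,\mathbf q)\le knJ+\Gamma(o)$. Thus $J\ge C(\underline\lambda)$. This proves the second claim and "$\le$" in (4).

Beliefs form a commutative semigroup under $\otimes$. Every commutative semigroup has an invariant mean [14], that is, a positive, normalized, translation-invariant linear functional on its bounded functions. Let $\mathsf M$ be one, acting on the variable $\tilde\pi$, and define
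$$
\Gamma(\pi)=\mathsf M\big[V(\pi\otimes\tilde\pi)-V(\tilde\pi)\big].
$$
By (1), the bracket lies in $[0,\Phi(\pi)]$. By invariance,
$$
\Gamma(\pi\otimes\pi')=\mathsf M\big[V(\pi\otimes\pi'\otimes\tilde\pi)-V(\pi'\otimes\tilde\pi)\big]+\Gamma(\pi')=\Gamma(\pi)+\Gamma(\pi').
$$
An action $q$ for $\pi$, used at $\pi\otimes\tilde\pi$, earns $i(\pi,q)$ and leads to $F(\pi,q,Z)\otimes\tilde\pi$. Insert this action in (3), subtract $V(\tilde\pi)$ from both sides, and apply $\mathsf M$. The supremum in (4) is then at most $C(\underline\lambda)$ for this $\Gamma$. ∎

We remark that known converses use particular additive potentials. Dependence balance [6] uses $I(W^1;W^2)$. The entropy constraint in Fact 3 below comes from $H(W^2|W^1)$. Equation (4) shows that this method of proof loses nothing. A potential-function form of a two-way channel bound appears in [15], and completeness of additive monotones is a known theme in resource theories [16].

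## IV. Connection between feedback and cribbing

### A. Single-letter bounds

**Fact 2** (Cover and Leung [4]). *$\mathcal C_{FB}$ contains the closed region $\mathcal C_{CL}$ of nonnegative pairs that satisfy, for some $p(u)p(x^1|u)p(x^2|u)$ with finite $\mathcal U$,*
$$
R_1\le I(X^1;Z|X^2,U),\quad R_2\le I(X^2;Z|X^1,U),\quad R_1+R_2\le I(X^1,X^2;Z).
$$

**Fact 3** (Tandon and Ulukus [11], after [6], [17]). *Every pair in $\mathcal C_{FB}$ satisfies, for some $p(s)p(x^1|s)p(x^2|s)$ with finite $\mathcal S$,*
$$
\begin{aligned}
R_1&\le I(X^1;Z|X^2,S),\\
R_2&\le\min\{H(X^2|S),\,I(X^2;Z|X^1)\},\\
R_1+R_2&\le I(X^1,X^2;Z).
\end{aligned}\tag{6}
$$

Without the term $I(X^2;Z|X^1)$, these bounds describe the capacity region when encoder 1 *cribs*, that is, sees $X^2_{1:t-1}$ at time $t$ [18].

The cut-set region $\mathcal C_{CS}\supseteq\mathcal C_{FB}$ is given by the bounds of Fact 2 with $U$ deleted and an arbitrary joint law $p(x^1,x^2)$. For $0\le\beta\le1$ define the concave function
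$$
G_\beta(p)=(1-\beta)I(X^1;Z|X^2)+\beta I(X^1,X^2;Z)=I(X^1;Z|X^2)+\beta I(X^2;Z).
$$
Every pair in $\mathcal C_{CS}$ satisfies
$$
R_1+\beta R_2\le\max_pG_\beta(p).\tag{7}
$$
The region $\mathcal C_{FB}$ is closed, convex, and closed under lowering rates. Hence $\mathcal C_{FB}=\mathcal C_{CS}$ if achievable pairs attain (7) for all $\beta$, and also with the users exchanged.

For a nondegenerate channel, $I(X^1,X^2;Z)$ is strictly concave in $p$. So $G_\beta$ has a unique maximizer when $\beta>0$.

### B. Input distributions induced by unbiased estimation

Encoder 1 cannot recover $X^2_{1:t-1}$ from its own inputs and the feedback. If the channel has full rank, however, it can estimate any function of that sequence without bias. It can then add a small multiple of the estimate to its input probabilities.

**Lemma 2.** *Let $Q^0$ have full rank, let $r\in\mathcal P(\mathcal X^1)$ be positive, and fix $n$. There is $\theta>0$ with the following property. Suppose that $\|Q-Q^0\|<\theta$ and that laws $\rho_t(\cdot|x^2_{1:t-1})$, $t\le n$, are all within $\theta$ of $r$. Then there are kernels $q^1_t(x^1_t|x^1_{1:t-1},z_{1:t-1})$ such that, whichever fixed word $x^2_{1:n}$ encoder 2 sends over $Q$,*
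$$
\mathbb P(x^1_t\,|\,x^2_{1:n},z_{1:t-1})=\rho_t(x^1_t|x^2_{1:t-1}),\qquad t\le n.\tag{8}
$$
*These kernels tend to $r$ as $(Q,\rho)\to(Q^0,r)$.*

*Proof.* Take $q_1^1=\rho_1$. Suppose that $q^1_1,\dots,q^1_t$ are defined, and fix $z_{1:t}$. For $a\in(\mathcal X^1)^t$ and $b\in(\mathcal X^2)^t$ put
$$
M(a,b)=\prod_{j\le t}q^1_j(a_j|a_{1:j-1},z_{1:j-1})\,Q(z_j|a_j,b_j).
$$
This is the probability of $(a,z_{1:t})$ when the word of encoder 2 begins with $b$. For $x\in\mathcal X^1$ define
$$
y_x(b)=\big(\rho_{t+1}(x|b)-r(x)\big)\sum_aM(a,b),\qquad d_x=M(M^{\mathsf T}M)^{-1}y_x,
$$
and set $q^1_{t+1}(x|a,z_{1:t})=r(x)+d_x(a)$. These numbers sum to one over $x$, since $\sum_xy_x=0$. The identity $M^{\mathsf T}d_x=y_x$ is (8) at time $t+1$.

It remains to check that the inverse exists and that the kernels are nonnegative. At $(Q,\rho)=(Q^0,r)$, induction gives $d_x=0$ and $M=\bigotimes_{j\le t}\operatorname{diag}(r)Q^0_{z_j}$, which has full column rank. By the same induction, each of the finitely many kernels is defined and continuous near this point, where its value is $r>0$. ∎

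Encoder 2 will use a random tree code. Attach an independent label $U(b)\sim p(s)$ to each word $b$ over $\mathcal X^2$ of length less than $n$, and let $U$ be the collection of labels. Generate successively
$$
S_t=U(X^2_{1:t-1}),\qquad X^2_t\sim p(x^2|S_t).\tag{9}
$$
Each step reads a new label, so the pairs $(S_t,X^2_t)$ are i.i.d.

**Lemma 3.** *Send the word (9) through a memoryless channel $p(y|x^2)$. Then*
$$
I(X^2_{1:n};Y_{1:n}|U)\ge n\min\{H(X^2|S),I(X^2;Y)\}-c_0\sqrt n,
$$
*where $c_0$ depends only on $|\mathcal X^2|$ and $|\mathcal Y|$.*

*Proof.* Denote the minimum by $m$. We have
$$
\mathbb P(Y_{1:n}|U)=\sum_{b\in(\mathcal X^2)^n}\prod_tp(b_t|U(b_{1:t-1}))\,p(Y_t|b_t).
$$
Condition on all the triples $(S_t,X^2_t,Y_t)$. The labels off the transmitted path remain i.i.d.

Group the words $b$ by the length $k$ of their longest common prefix with $X^2_{1:n}$. The factors after time $k+1$ use distinct labels off the path. Summed and averaged, they give $\prod_{t>k+1}p(Y_t)$. The factor at time $k+1$ sums to at most one. The conditional mean of $\mathbb P(Y_{1:n}|U)$ is thus at most $\sum_{k=0}^n2^{L_k}$, where
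$$
L_k=\sum_{t\le k}\log p(X^2_t,Y_t|S_t)+\sum_{t>k+1}\log p(Y_t).
$$
Jensen's inequality gives $-H(Y_{1:n}|U)\le\log(n+1)+\mathbb E\max_kL_k$. For every $k$,
$$
\mathbb EL_k\le-n\big(H(Y|X^2)+m\big)+\log|\mathcal Y|.
$$
Each sum in $L_k$ has i.i.d. terms. Their second moments are bounded in terms of the two alphabet sizes, because $u\log^2u$ is bounded on $(0,1]$. Doob's maximal inequality therefore gives $\mathbb E\max_k|L_k-\mathbb EL_k|=O(\sqrt n)$. Subtracting $H(Y_{1:n}|X^2_{1:n},U)=nH(Y|X^2)$ from $H(Y_{1:n}|U)$ proves the claim. ∎

The two lemmas combine into the following coding theorem.

**Theorem 2.** *Let $Q^0$ have full rank, let $r\in\mathcal P(\mathcal X^1)$ be positive, and let $\epsilon>0$. There is $\theta>0$ such that the following holds. If $\|Q-Q^0\|<\theta$, and $p(s)p(x^1|s)p(x^2|s)$ satisfies $|p(x^1|s)-r(x^1)|<\theta$ for all $s,x^1$, then $\mathcal C_{FB}(Q)$ contains all nonnegative pairs with*
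$$
\begin{aligned}
R_1&\le I(X^1;Z|X^2,S),\\
R_2&\le\min\{H(X^2|S),\,I(X^2;Z|X^1)\}-\epsilon,\\
R_1+R_2&\le I(X^1,X^2;Z).
\end{aligned}\tag{10}
$$

*Proof.* Fix $n$ with $c_0/\sqrt n\le\epsilon/2$, where $\mathcal Y=\mathcal X^1\times\mathcal Z$. As in [2], regard $n$ channel uses as one use of a larger DM-MAC. Its first input is a code tree $E=(e_t:\mathcal Z^{t-1}\to\mathcal X^1)_{t\le n}$, its second input is a word $X^2_{1:n}$, and its output is $Z_{1:n}$. A feedback code for this channel is a feedback code for $Q$. We apply Fact 2 to it, with the labels $U$ as the auxiliary variable.

Given $U$, draw $X^2_{1:n}$ by (9). Apply Lemma 2 with $\rho_t(x^1|b)=p(x^1|U(b))$. Draw $E$ independently of $X^2_{1:n}$ given $U$, sampling each node from the resulting kernel $q^1_t$, given the symbols and outputs on the path to that node. By (8),
$$
\mathbb P(X^1_t=x^1\,|\,U,X^2_{1:n},Z_{1:t-1})=p(x^1|S_t).
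$$
Hence $(X^1_t,X^2_t)$ has law $p$. Given $(U,X^2_{1:n})$, the outputs are independent with laws $p(z|S_t,X^2_t)$. In particular, the triples $(S_t,X^2_t,Z_t)$ are i.i.d. It follows that
$$
H(Z_{1:n})=nH(Z),\qquad H(Z_{1:n}|X^2_{1:n},U)=nH(Z|X^2,S),
$$
$$
H(Z_{1:n}|E,X^2_{1:n},U)=H(Z_{1:n}|E,X^2_{1:n})=nH(Z|X^1,X^2).
$$
These identities give the first and third bounds in (10) exactly.

For the second bound, conditional independence gives
$$
I(X^2_{1:n};Z_{1:n}|E,U)=I(X^2_{1:n};E,Z_{1:n}|U)\ge I(X^2_{1:n};X^1_{1:n},Z_{1:n}|U).\tag{11}
$$
Compare this with the experiment in which the channel is $Q^0$ and the $X^1_t$ are i.i.d. with law $r$. There Lemma 3 applies with $Y=(X^1,Z)$, and $I(X^2;Y)=I(X^2;Z|X^1)$.

By Lemma 2, the laws of the two experiments given $U=u$ become close as $\theta\to0$, uniformly in $u$ and $p$. So do the single-letter laws of $(X^1,X^2,Z)$. Mutual information is uniformly continuous on fixed finite alphabets. For small $\theta$, the right side of (11) is therefore at least $n$ times the second bound in (10). ∎

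We now comment on this result. Reusing the correlation that the output creates between the encoders is the idea behind [7] and [9], and [19] uses it with one feedback link on the Gaussian channel. The new step is the exact relation (8). It removes all loss from the first and third bounds of (6). The remaining loss $\epsilon$ is harmless whenever the second bound has slack.

### C. The gain from feedback near independent optimal inputs

Fix $0<\beta<1$. Let $\sigma_0(Q)$ and $\sigma_{FB}(Q)$ be the largest values of $R_1+\beta R_2$ without and with feedback. By the MAC coding theorem, $\sigma_0$ is the maximum of $G_\beta$ over product laws. The corresponding value with cribbing is
$$
\bar\sigma(Q)=\max_{p(s)p(x^1|s)p(x^2|s)}\min\{A,B\},
$$
where
$$
A=(1-\beta)I(X^1;Z|X^2,S)+\beta I(X^1,X^2;Z),\qquad B=I(X^1;Z|X^2,S)+\beta H(X^2|S).
$$
By Carathéodory's theorem, the maximum is attained with finite $\mathcal S$.

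**Theorem 3.** *Let $Q^0$ be nondegenerate and $0<\beta<1$. Suppose that, for $Q^0$, the maximizer of $G_\beta$ is a positive product law $p_0=r^1\times r^2$. For every $\eta\in(0,1)$, all channels $Q$ in some neighborhood of $Q^0$ satisfy*
$$
(1-\eta)\big(\bar\sigma(Q)-\sigma_0(Q)\big)\le\sigma_{FB}(Q)-\sigma_0(Q)\le\bar\sigma(Q)-\sigma_0(Q).
$$

*Proof.* The upper bound follows from Fact 3. For the lower bound, take any sequence $Q^k\to Q^0$. We first show that Theorem 2 applies to the optimal cribbing laws.

Represent a law $p(s)p(x^1|s)p(x^2|s)$ by a finitely supported measure on pairs $(\rho,\mu)\in\mathcal P(\mathcal X^1)\times\mathcal P(\mathcal X^2)$. Then $A$ is concave and $B$ is linear in the measure. Let $\xi_k$ attain $\bar\sigma(Q^k)$, and let $p_k$ be its input law. By the separating hyperplane theorem, there is $\alpha_k\in[0,1]$ such that $\xi_k$ maximizes $(1-\alpha_k)A+\alpha_kB$, with value $\bar\sigma(Q^k)$.

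We always have $A\le G_\beta$. For a single product law, $A=G_\beta$ and $B-A=\beta H(X^2|Z)$, which is positive at $(p_0,Q^0)$. Comparing $\xi_k$ with $p_0$ gives $\bar\sigma(Q^k)\to G_\beta(p_0)$ and $\alpha_k\to0$. Uniqueness of the maximizer then gives $p_k\to p_0$.

By first-order optimality, every atom of $\xi_k$ maximizes
$$
(1-\beta+\alpha_k\beta)I_{\rho\times\mu}(X^1;Z|X^2)+\alpha_k\beta H(\mu)+(1-\alpha_k)\beta\,\mathbb E_{\rho\times\mu}D\big(Q^k(\cdot|X^1,X^2)\,\|\,p_kQ^k\big).
$$
Since $Q^0$ is positive, these functions converge uniformly to $\sum_b\mu(b)\ell_b(\rho)$, where, for $b\in\mathcal X^2$,
$$
\ell_b(\rho)=(1-\beta)I_\rho(X^1;Z|X^2=b)+\beta\,\mathbb E_\rho D\big(Q^0(\cdot|X^1,b)\,\|\,p_0Q^0\big).
$$
Each $\ell_b$ is strictly concave. First-order optimality for $G_\beta$ says that $p_0$ maximizes $\sum_bp(b)\ell_b(p(\cdot|b))$ over all joint laws. Since $r^2>0$, all the $\ell_b$ have the same maximum, attained only at $r^1$. Hence the first components of all atoms of $\xi_k$ tend uniformly to $r^1$.

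Let $\xi_k'$ be a product law attaining $\sigma_0(Q^k)$. It also tends to $p_0$. Choose $\epsilon>0$ smaller than both $\eta H(X^2|Z)$ and
$$
I(X^2;Z|X^1)-I(X^2;Z)=I(X^1;X^2|Z),
$$
evaluated at $(p_0,Q^0)$. The latter is positive because each $Q^0_z$ has rank at least two.

Now use the mixture $(1-\eta)\xi_k+\eta\xi_k'$, and put $v=(1-\eta)\bar\sigma(Q^k)+\eta\sigma_0(Q^k)$. Under this mixture $I(S;Z|X^2)\to0$. So for large $k$,
$$
A\ge v,\quad B-\beta\epsilon\ge v,\quad H(X^2|S)>\epsilon,\quad I(X^2;Z|X^1)-\epsilon\ge I(S,X^2;Z).
$$
For large $k$, Theorem 2 achieves
$$
R_1=I(X^1;Z|X^2,S),\qquad R_2=\min\{I(S,X^2;Z),\,H(X^2|S)-\epsilon\}.
$$
This pair has $R_1+\beta R_2=\min\{A,B-\beta\epsilon\}\ge v$. ∎

### D. Exact capacity regions under phase symmetry

For $i=1,2$, let a finite group $\mathcal G^i$ of *phases* act on $\mathcal Z$ and act freely on $\mathcal X^i$. Call $Q$ *phase-symmetric* if
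$$
Q(g^1z|g^1x^1,x^2)=Q(z|x^1,x^2)=Q(g^2z|x^1,g^2x^2)\qquad\text{for all }g^i\in\mathcal G^i.
$$
For example, any MAC becomes phase-symmetric if its inputs are rotated by independent uniform phases that are reported in the output.

**Theorem 4.** *Let $Q^0$ be nondegenerate and phase-symmetric. Suppose that one positive product law $p_0=r^1\times r^2$ maximizes each of $I(X^1;Z|X^2)$, $I(X^2;Z|X^1)$ and $I(X^1,X^2;Z)$ over all joint laws. Suppose also that $I(X^i;Z)<\log|\mathcal G^i|$ under $p_0$, for $i=1,2$. Then*
$$
\mathcal C_{FB}(Q)=\mathcal C_{CS}(Q)
$$
*for every phase-symmetric $Q$ in a neighborhood of $Q^0$.*

*Proof.* The hypotheses treat the users alike, so it suffices to attain (7). Since $r^2>0$, the channels $Q^0(\cdot|\cdot,b)$, $b\in\mathcal X^2$, all have the same capacity. By strict concavity, $r^1$ is the only law that achieves it.

*Step 1: the second bound has slack.* Use $Q^0$ with input $r^1\times\mu$, where $\mu$ is $\mathcal G^2$-invariant. The quantity $I(X^1;Z|X^2)$ does not depend on $\mu$. Hence $I(X^2;Z)=I(X^1,X^2;Z)-I(X^1;Z|X^2)$ is at most its value under $p_0$, and so is less than $\log|\mathcal G^2|$.

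The law $\mu$ has at least two atoms, so $\operatorname{diag}(r^1)Q^0_z\operatorname{diag}(\mu)$ has rank at least two. Thus $I(X^1;X^2|Z)>0$. By compactness there is $\epsilon>0$ such that, for all invariant $\mu$,
$$
I(X^2;Z)+2\epsilon\le\min\{\log|\mathcal G^2|,\,I(X^2;Z|X^1)\}.\tag{12}
$$

*Step 2: the optimal conditional laws tend to $r^1$, uniformly in $\beta$.* Let $Q^k\to Q^0$ and $\beta_k\to\beta$, and let $p_k$ maximize $G_{\beta_k}$ for $Q^k$. Fix $b$ with $m_k=p_k(X^2=b)>0$ for all $k$. By compactness, it suffices to show that $p_k(\cdot|b)\to r^1$.

If $\beta>0$, uniqueness of the maximizer gives $p_k\to p_0$, and the claim follows.

If $\beta=0$, replace $p_k(\cdot|b)$ by $r^1$. Since $Q^0$ is positive, this changes $I(X^1,X^2;Z)$ by $O(m_k)$. Optimality of $p_k$ gives
$$
(1-\beta_k)m_k\big[I_{r^1}(X^1;Z|X^2=b)-I_{p_k}(X^1;Z|X^2=b)\big]\le\beta_k\,O(m_k).
$$
So every limit point of $p_k(\cdot|b)$ achieves the capacity of $Q^0(\cdot|\cdot,b)$, and must equal $r^1$.

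*Step 3: achievability.* Let $Q$ be phase-symmetric. By concavity, $G_\beta$ has a maximizer $p$ that is invariant under $\mathcal G^2$. Let $S$ be the orbit of $X^2$. Given $S$, the input $X^2$ is uniform on its orbit and independent of $X^1$. Thus
$$
H(X^2|S)=\log|\mathcal G^2|,\qquad I(X^1;Z|X^2,S)=I(X^1;Z|X^2).
$$
If $Q$ is close enough to $Q^0$, Step 2 shows that Theorem 2 applies to $p$ for every $\beta$, and that (12) holds for $(p,Q)$ with $\epsilon$ in place of $2\epsilon$. The pair $(I(X^1;Z|X^2),I(X^2;Z))$ is then achievable, and it attains (7). ∎

The next lemma lets us compare this result with Fact 2.

**Lemma 4.** *Let $Q$ be nondegenerate, let $0<\beta<1$, and let $p$ maximize $G_\beta$. Let $K$ be the random conditional law $p(\cdot|X^2)$. If $I(X^2;Z|X^1,K)<I(X^2;Z)$, then no pair in $\mathcal C_{CL}$ attains (7).*

*Proof.* A pair in $\mathcal C_{CL}$ with input law $p'$ satisfies
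$$
R_1+\beta R_2\le G_\beta(p')-(1-\beta)I(U;Z|X^2).
$$
Attaining (7) forces $p'=p$ and $I(U;Z|X^2)=0$. It also forces equality in the first and third bounds of Fact 2, so $R_2=I(X^2;Z)$. By linear independence, $p(x^1|u)=p(x^1|x^2)$ whenever $p(u,x^2)>0$. Hence $K$ is a function of $U$, and $R_2\le I(X^2;Z|X^1,U)\le I(X^2;Z|X^1,K)$. This is a contradiction. ∎

**Corollary 1.** *Let each input consist of an amplitude bit $A^i$ and a phase bit, and let $\mathcal Z=\mathcal X^1\times\mathcal X^2$. Let $\mathcal G^i$ flip the phase bit of $x^i$ and that of the $i$-th part of $z$. In the 60-dimensional family of phase-symmetric channels, there is a nonempty open set on which $\mathcal C_{CL}\subsetneq\mathcal C_{FB}=\mathcal C_{CS}$.*

*Proof.* Identify $\mathcal X^i$ with $\mathbb F_2^2$. Let $\nu_1$ give mass $1/2$ to zero and $1/6$ to each other element. Let $Q^0$ be the channel $Z=(X^1+N^1,X^2+N^2)$, where the noise pair has law
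$$
\nu=(1-\kappa)\nu_1\nu_1^{\mathsf T}+\kappa\operatorname{diag}(\nu_1),\qquad0<\kappa<1.
$$
This matrix has positive entries and is positive definite. Its Fourier coefficients are positive, because those of $\nu_1$ are $1$ and $1/3$. Hence $Q^0$ is nondegenerate.

By symmetry and concavity, uniform inputs maximize all three informations. They give $I(X^i;Z)=2-H(\nu_1)<1$. So Theorem 4 applies. Fix $\kappa$ so small that, under uniform inputs,
$$
I(X^2;Z|X^1,A^2)<I(X^2;Z).\tag{13}
$$
This is possible because at $\kappa=0$ the two sides differ by $I(A^2;Z)>0$.

Let $\chi=\pm1$ according to whether the two phase bits of the noise agree. For small $|\tau|$, let $Q^\tau$ have noise law $\nu$ when $A^1=A^2$, and $\nu+\tau\chi$ otherwise. This channel is phase-symmetric. Its unique maximizer of $G_{1/2}$ is invariant under each phase flip and under the joint amplitude flip. It is therefore determined by $\delta=\mathbb P(A^1\ne A^2)$.

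Averaging over the phase of $X^1$ cancels $\chi$, so $H(Z)$ and $H(Z|X^2)$ do not depend on $\tau$. With a superscript marking the channel,
$$
G^\tau_{1/2}(\delta)=G^0_{1/2}(\delta)-\delta\big[H(\nu+\tau\chi)-H(\nu)\big].
$$
The first term has zero derivative at $\delta=1/2$. By strict concavity of entropy, the bracket is nonzero for all small $\tau\ne0$. The maximizer then has $\delta\ne1/2$, so $K$ and $A^2$ determine each other.

The maximizer depends continuously on the channel. So for small $\tau\neq0$, this property of $K$ and inequality (13) both hold at the maximizer of every phase-symmetric channel near $Q^\tau$. Theorem 4 and Lemma 4 complete the proof. ∎

### E. Exact capacity regions with a modulo-additive side channel

Let an arbitrary DM-MAC $Q$ operate in parallel with the channel $Y=T^1+T^2+N$ over a finite abelian group $\mathcal T$. Encoder $i$ chooses $(X^i,T^i)$, the noise $N$ is independent, and $(Z,Y)$ is received and fed back. Put $c=\log|\mathcal T|-H(N)$.

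Call $p(x^1,x^2)$ *degraded* if there are a map $\phi:\mathcal X^2\to\mathcal T$ and a kernel $L$ such that
$$
p(x^1|x^2)=\mathbb E\,L\big(x^1\,|\,\phi(x^2)+N\big).
$$

**Theorem 5.** *(a) Suppose that for every $\beta\in[0,1]$ the function $G_\beta$ of $Q$ has a degraded maximizer, and likewise with the users exchanged. Then the feedback capacity region of the parallel channel is its cut-set region.*

*(b) Let $Q$ be the binary adder $Z=X^1+X^2\in\{0,1,2\}$, let $\mathcal T=\mathbb F_2$, and let $\mathbb P(N=1)=d\le1/3$. The capacity region consists of the nonnegative pairs with*
$$
\max\{R_1+\beta R_2,\ \beta R_1+R_2\}\le1-h(d)+\log(1+2^\beta)\qquad\text{for all }\beta\in[0,1].
$$
*If also $h(d)>1/3$, it is strictly larger than the Cover–Leung region.*

*Proof.* (a) The side channel adds at most $c$ to each cut-set information. So the cut-set region satisfies $R_1+\beta R_2\le c+\max G_\beta$.

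Let $p$ be a degraded maximizer. Encoder 2 draws $X^2_1,\dots,X^2_{n+1}$ i.i.d. from its marginal and sends $T^2_t=\phi(X^2_{t+1})$. Encoder 1 sends i.i.d. uniform symbols $T^1_t$. It uses a fixed $X^1_1$, and draws $X^1_{t+1}$ from $L(\cdot|Y_t-T^1_t)$.

Since $Y_t-T^1_t=\phi(X^2_{t+1})+N_t$, the triples $(X^1_t,X^2_t,Z_t)$, $t\ge2$, are i.i.d. with law $pQ$. The word $Y_{1:n}$ is uniform and independent of $(X^1_{1:n},X^2_{1:n+1},Z_{1:n})$. Let $E$ be the random code tree of encoder 1. Then
$$
\begin{aligned}
H(Z_{1:n},Y_{1:n})&=nH(Z)+n\log|\mathcal T|+O(1),\\
H(Z_{1:n},Y_{1:n}|X^2_{1:n+1})&=nH(Z|X^2)+n\log|\mathcal T|+O(1),\\
H(Z_{1:n},Y_{1:n}|E,X^2_{1:n+1})&=nH(Z|X^1,X^2)+nH(N)+O(1).
\end{aligned}
$$
The inputs $E$ and $X^2_{1:n+1}$ are independent. Apply the MAC coding theorem to the block channel and let $n\to\infty$. This achieves $(I(X^1;Z|X^2)+c,\ I(X^2;Z))$, whose weighted sum is $c+\max G_\beta$.

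(b) Here $G_\beta=(1-\beta)H(X^1|X^2)+\beta H(Z)$. By concavity it has a maximizer that is invariant under flipping both inputs. For such a law, with $\delta=\mathbb P(X^1\ne X^2)$, we have $G_\beta=h(\delta)+\beta(1-\delta)$. The maximum is $\log(1+2^\beta)$, attained at $\delta=1/(1+2^\beta)\in[1/3,1/2]$. Since $d\le\delta\le1/2$, this law is degraded, and (a) gives the region.

Now let $h(d)>1/3$, so that $c<2/3$. Choose $\beta\in(0,1)$ with $1-\delta>c$. The maximizer is unique. Indeed, both entropies must be affine on the segment joining two maximizers, which forces the same law of $Z$ and the same $p(x^1|x^2)$.

A Cover–Leung pair for the parallel channel satisfies
$$
R_1\le H(X^1|U)+c,\qquad R_2\le H(X^2|U)+c,\qquad R_1+R_2\le H(Z)+c.
$$
As in Lemma 4, attaining $c+\max G_\beta$ forces the optimal input law, $R_2=1-\delta$, and $I(X^1;U|X^2)=0$. The two laws $p(\cdot|x^2)$ differ, so $X^2$ is a function of $U$. Then $R_2\le c<1-\delta$, which is a contradiction. ∎
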